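# How Much Is a Small Site Worth? Minimax Rates for Nonparametric Federated Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-site studies of dynamic treatment regimes often combine a few hospitals with many small clinics. In the multi-site Markov decision process of Zhou et al. (2022), the reward is the sum of a homogeneous effect, common to all sites, and a site-specific heterogeneous effect. When both are finite dimensional and every site is large, the homogeneous effect can be learned at the pooled rate. We ask what a site of a given size contributes when both effects are smooth functions and the behavior policies are unknown. If the heterogeneous effects are $\beta$-Hölder in $m_1$ variables, then at accuracy $\epsilon$ a site with $n\ge2$ trajectories is worth
$$n\min\{1,\;n\epsilon^{m_1/\beta}\}^{\max(\beta,1)}$$
pooled trajectories. We give an algorithm that attains this value with one exchange of summary statistics. We also prove a lower bound that matches it up to a subpolynomial factor, even for methods that see all patient records. Together these determine the minimax exponents for the homogeneous effect and for each site's policy, for all site sizes, dimensions and smoothness levels. For sites of bounded size, smoothness beyond Lipschitz does not improve the exponent.

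## 1 Introduction

Dynamic treatment regimes are often learned from the records of many institutions. These institutions differ in their patients, their prescribing habits and their outcomes. They also differ greatly in size, and much of a network's data may come from its smallest members.

Zhou et al. (2022) proposed a multi-site Markov decision process (MDP) that separates homogeneous from heterogeneous effects, together with a one-round algorithm, FDTR. In their linear model, a site contributes whatever remains of its data after its heterogeneous features are projected out. If every site is large and well explored, little is lost, and the homogeneous coefficient is estimated at the pooled rate. They also extend the model to smooth functions through growing bases.

In that extension, every site brings an infinite-dimensional nuisance parameter. As sites are added, the attainable accuracy improves, and a basis rich enough for that accuracy eventually has more elements than a site has patients. Does such a site still contribute, and how much? Are a thousand clinics with ten patients each as useful as ten hospitals with a thousand each?

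### 1.1 Overview of the Model and Algorithm

The state has a homogeneous part $u\in[0,1]^{m_0}$, which is fixed along a trajectory, and a heterogeneous part $x\in[0,1]^{m_1}$. At site $k$ and step $h$,
$$
\mathbb E[r_h\mid u,x_h,a_h]=f_h(u,a_h)+g_h^k(x_h,a_h),\qquad x_{h+1}\sim p_h^k(\cdot\mid x_h,a_h). \tag{1}
$$
This is the structure of Section 4.1 of Zhou et al. (2022), with finitely many actions. The function $f_h$ has smoothness $\alpha$, and the site-specific functions have smoothness $\beta$. For site sizes $n_1,\dots,n_K$, define the *effective sample size*
$$
N_{\rm eff}(\epsilon)=\sum_{k=1}^K n_k\min\{1,\;n_k\epsilon^{m_1/\beta}\}^{\beta\vee1}. \tag{2}
$$
We show that the minimax error for $f_h$ is, up to a subpolynomial factor, the root $\epsilon_*$ of
$$
\epsilon^{2+m_0/\alpha}N_{\rm eff}(\epsilon)=1. \tag{3}
$$

To see where (2) comes from, note that $g_h^k$ is removed by comparing patients within site $k$. Comparing typical neighbors leaves an error of order $n_k^{-\beta/m_1}$. These errors need not cancel across sites, because a site's behavior policy may be related to its own heterogeneous effect.

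To reach a smaller error, our algorithm keeps only unusually close pairs of patients. It corrects each pair using other patients at the typical distance. Formula (2) counts the resulting comparisons.

### 1.2 Related Work

The closest work is Zhou et al. (2022). Their Theorem 3 and Corollaries 1 and 2 treat a finite-dimensional homogeneous effect. Their nonparametric results are upper bounds on suboptimality, and give neither a rate for the homogeneous effect nor a lower bound. Woo et al. (2024) study federated offline learning when all sites share one tabular MDP.

Our question is an incidental parameter problem in the sense of Neyman and Scott (1948). Zhao et al. (2016) obtain the pooled rate for a common function when the site-specific effects are linear and the sites are not too numerous. Cai and Yuan (2011) and Horiguchi et al. (2023) study the trade-off between the number and the size of units. Their unit-specific functions are centered random effects unrelated to the design, so they average out.

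For a single sample, Horowitz et al. (2006) and Wahl (2014) give conditions under which one additive component can be estimated as if the others were known. Ferrere et al. (2026) study additive regression under unknown dependent designs.

Several of our tools have precedents.

- Differencing nearby observations goes back at least to Yatchew (1997). Robins et al. (2008) use close pairs at low smoothness.
- Lower bounds that couple a random propensity to a random regression function appear in Robins and Ritov (1997), Robins et al. (2009) and Kennedy et al. (2024).
- For single-sample variance estimation, Dobriban et al. (2026) correct close pairs at a coarser scale, and Aronow and Lopatto (2026) obtain stronger lower bounds by randomizing a rough design. These two preprints are cited from memory. We claim neither idea as new, and we use none of their results.

### 1.3 Our Contributions

To our knowledge, (2) is the first minimax characterization of what sites of arbitrary sizes contribute in model (1). It identifies the site size at which the pooled rate is lost and gives the rate below that size. It also determines the minimax exponent of each site's suboptimality.

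The main technical contribution is the lower bound for $\beta>1$. It must exclude every use of triples and larger groups of patients. We construct priors on the behavior policy and the heterogeneous effect that imitate a homogeneous effect on all groups up to a prescribed size, unless the patients in a group are unusually close.

Section 2 states the model, Section 3 the algorithm and Section 4 the results. Section 5 discusses their limits. The proofs are in the Supplementary Material.

## 2 Nonparametric Multi-site MDP Model

For $s>0$, let $\|F\|_{C^s}$ be the Hölder norm. It is the largest supremum norm of a derivative of order at most $\lceil s\rceil-1$, plus the largest $(s-\lceil s\rceil+1)$-Hölder seminorm of a derivative of that top order. We write $\bar\beta=\beta\wedge1$.

Fix $m_0,m_1,H\ge1$, $\alpha,\beta>0$, $L\ge1$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and $0<b<1/|\mathcal A|$. Positive constants $c,C$ depend only on these quantities and may change from line to line. In particular, they do not depend on $K$ or on the site sizes.

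Site $k$ holds $n_k\ge2$ identically distributed trajectories that follow (1), with rewards in $[0,1]$. All trajectories are independent, and $N=\sum_kn_k\ge3$. We identify the homogeneous effect by requiring $\int f_h(u,a)\,du=0$.

**Assumption 1 (Smoothness).** For all $h,k,a,x'$, the norms $\|f_h(\cdot,a)\|_{C^\alpha}$, $\|g_h^k(\cdot,a)\|_{C^\beta}$ and $\|p_h^k(x'\mid\cdot,a)\|_{C^\beta}$ are at most $L$.

**Assumption 2 (Well-explored data).** At each site and step, $(u,x_h,a_h)$ has a density $q_h^k$ with values in $[b,1/b]$, with respect to Lebesgue measure times counting measure.

The initial distributions and behavior policies are otherwise arbitrary, unknown and site-specific. The suboptimality of a policy $\pi$ at site $k$ is
$$\operatorname{SubOpt}^k(\pi;u,x)=V_1^{k,*}(u,x)-V_1^{k,\pi}(u,x).$$
We study the minimax risks
$$
\mathcal R_f=\inf_{\widehat f}\sup\ \mathbb E|\widehat f_h(u,a)-f_h(u,a)|,\qquad
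\mathcal R_k=\inf_{\widehat\pi}\sup\ \mathbb E\operatorname{SubOpt}^k(\widehat\pi;u,x).
$$
The infima are over all procedures with access to all $N$ trajectories. The suprema are over all models satisfying the assumptions, and over $(h,u,a)$ or $(u,x)$ respectively.

The left side of (3) increases from $0$ to $N$ on $[0,1]$, so $\epsilon_*$ is unique and $N^{-1/2}\le\epsilon_*<1$. We also put $\epsilon_k=n_k^{-\beta/(2\beta+m_1)}$.

## 3 Federated Contrast Algorithm

By *binwise regression at $(s,\epsilon)$* we mean least squares on polynomials of degree less than $s$, fitted separately on cubes of side $1/\lceil\epsilon^{-1/s}\rceil$. The fit is clipped to $[-L-H,L+H]$. Singular least squares problems are solved with the Moore–Penrose inverse.

The site sizes are public, and we set $\epsilon=\epsilon_*$. A site with $n_k\ge4H$ reserves $H$ folds of $\lfloor n_k/(2H)\rfloor$ trajectories for policy learning. Smaller sites reserve none. Let $n\ge\max(2,n_k/2)$ be the number of remaining trajectories.

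**Contrasts.** Fix $(h,a)$. Write $(U_i,X_i,Y_i)$ for the values of $(u,x_h,r_h)$ on the remaining trajectories with $a_h=a$.

Let $d$ be the dimension of the space of polynomials of degree less than $\beta$ in $m_1$ variables. Fix disjoint closed balls $B_0,\dots,B_d\subset(0,1)^{m_1}$ such that interpolation in this space is unique for any choice of one point in each of $B_1,\dots,B_d$. Small balls around a unisolvent set have this property. By compactness, the Lagrange polynomials $P_1,\dots,P_d$ have uniformly bounded coefficients.

The site divides $[0,1]^{m_1}$ into cells of side $\Delta$ and uses a matching radius $\eta$, where
$$
\Delta=1/\lceil(2n/b)^{1/m_1}\rceil,\qquad \eta=\min\{1,(\epsilon/\Delta^\beta)^{1/\bar\beta}\}.
$$
It assigns the cells alternately to two groups. Rescale each cell to the unit cube. A cell is *usable* if it contains two observations $X_1,X_2\in B_0$ with $\|X_1-X_2\|\le\eta$ and an observation $X_{l+2}\in B_l$ for each $l\in[d]$.

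In each usable cell, the site selects the first such pattern in a fixed order and forms
$$
Z=Y_1-Y_2-\sum_{l=1}^d\{P_l(X_1)-P_l(X_2)\}Y_{l+2}. \tag{4}
$$
If $n<d+2$, the auxiliary observations are not required and $Z=Y_1-Y_2$. We index the contrasts of all sites by $j$ and write $Z_j=\sum_i\omega_{ji}Y_{ji}$. The weights are bounded, and $\omega_{j1}=1$.

**Estimation.** Let $\psi(u)\in\mathbb R^J$ be an orthonormal basis of the piecewise polynomials used by binwise regression at $(\alpha,\epsilon)$. Let $\psi_\circ$ be an orthonormal basis of their mean-zero subspace. Then $J\asymp\epsilon^{-m_0/\alpha}$ and $\|\psi_\circ(u)\|^2\le\|\psi(u)\|^2\le CJ$. Put $v_j=\sum_i\omega_{ji}\psi_\circ(U_{ji})$.

> **Algorithm 1 (Homogeneous effect), for each $(h,a)$.**
>
> 1. Regress $Z_j$ on $v_j$ over the first group. Project the coefficient onto the ball of radius $L$, call it $\widetilde\theta$, and set $\widetilde f=\psi_\circ^\top\widetilde\theta$.
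> 2. Over the second group, run binwise regression at $(\alpha,\epsilon)$ of $Z_j-\sum_{i\ge2}\omega_{ji}\widetilde f(U_{ji})$ on $U_{j1}$. Output the fit $\widehat f_h(\cdot,a)$.

One round of communication is enough. For the first group, each site sends its sums of $v_jv_j^\top$ and $v_jZ_j$. For the second, it sends its sums of $\psi(U_{j1})\psi(U_{j1})^\top$, $\psi(U_{j1})Z_j$ and $\psi(U_{j1})\{v_j-\psi_\circ(U_{j1})\}^\top$. These determine both steps.

> **Algorithm 2 (Policy of site $k$).** If $n_k<4H$, output any policy. Otherwise set $\widehat V_{H+1}=0$, and for $h=H,\dots,1$:
>
> 1. For each $(u,a)$, take the trajectories $i$ in fold $h$ with $a_h^i=a$. Run binwise regression at $(\beta,\epsilon_k)$ of
> $$r_h^i-\widehat f_h(u^i,a)+\widehat V_{h+1}(u,x_{h+1}^i)$$
> on $x_h^i$. Call the fit $\widehat G_h(u,\cdot,a)$.
> 2. Let $\widehat Q_h$ be $\widehat f_h+\widehat G_h$ clipped to $[0,H]$. Let $\widehat\pi_h^k$ be greedy for $\widehat Q_h$, and let $\widehat V_h=\max_a\widehat Q_h$.

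**Remark 1.** Algorithm 2 evaluates the continuation value at the query point $u$, rather than at the patient's own $u^i$. This matters because Bellman backups do not preserve additivity. For example, take last-step mean rewards $1/2$ and $1/2+(u-x)/4$, preceded by the transition density $1+(x-1/2)(2x'-1)$. The backup then contains the interaction $(x-1/2)(u^3/12-u^2/8)$. In the proof of Theorem 4 of Zhou et al. (2022), the coefficient $\bar\theta_h^k$ likewise depends on the homogeneous state, although it is then treated as a fixed vector. We do not rely on that theorem.

## 4 Theoretical Analysis

**Theorem 1 (Estimation error for the homogeneous effect).** Algorithm 1 satisfies
$$\mathbb E|\widehat f_h(u,a)-f_h(u,a)|\le C\epsilon_*\quad\text{for all }h,u,a.$$

**Theorem 2 (Suboptimality).** For every site $k$ and initial state $(u,x)$, Algorithm 2 satisfies
$$\mathbb E\operatorname{SubOpt}^k(\widehat\pi^k;u,x)\le C(\epsilon_*+\epsilon_k).$$

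**Theorem 3 (Minimax lower bounds).** With $\Upsilon=\exp(C\sqrt{\log N\log\log N})=N^{o(1)}$,
$$
\mathcal R_f\ge c\,\epsilon_*/\Upsilon,\qquad \mathcal R_k\ge c\,(\epsilon_*/\Upsilon+\epsilon_k).
$$
If all $n_k\le D$, one may instead take $\Upsilon=(D\log N)^{CD}$. If in addition $\beta\le1$, one may take $\Upsilon=D^{CD}$. These bounds hold even when the initial states and all transitions are known to be uniform.

Two designs make the rates explicit.

**Corollary 1 (Sites of equal size).** If every $n_k=n$, then up to a factor $N^{o(1)}$,
$$
\mathcal R_f\asymp N^{-\frac{1}{2+m_0/\alpha}}\ \vee\ \big(Nn^{\beta\vee1}\big)^{-\frac{1}{2+m_0/\alpha+m_1/\bar\beta}}. \tag{5}
$$
The first term is the pooled rate. It dominates exactly when $n\ge N^{\alpha m_1/\{\beta(2\alpha+m_0)\}}$. For fixed $n$ and any $\beta\ge1$, the risk is $K^{-1/(2+m_0/\alpha+m_1)}$ up to logarithmic factors.

Below the threshold, the rate depends on the design through $Kn^{1+(\beta\vee1)}$. With $\beta=2$, for example, halving the size of every site must be offset by eight times as many sites to keep (5) unchanged.

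**Corollary 2 (One hospital and many clinics).** Suppose that $K\ge2$ and that sites $2,\dots,K$ have bounded size. Then up to a factor $N^{o(1)}$,
$$
\mathcal R_1\asymp n_1^{-\frac{\beta}{2\beta+m_1}}+\min\Big\{n_1^{-\frac{1}{2+m_0/\alpha}},\ K^{-\frac{1}{2+m_0/\alpha+m_1/\bar\beta}}\Big\}.
$$

For instance, if $\alpha=\beta=2$, $m_0=8$ and $m_1=2$, the rate is $n_1^{-1/3}+\min(n_1^{-1/6},K^{-1/8})$. The clinics begin to improve the hospital's policy at $K\approx n_1^{4/3}$, whereas counting patients would suggest $K\approx n_1$.

**Remark 2 (Comparison with projection).** FDTR removes the heterogeneous basis by exact projection. Suppose that this basis consists of piecewise polynomials on cubes of side about $\epsilon^{1/\beta}$. Almost surely, only cubes with more than $d$ observations leave a residual. The expected residual dimension is therefore at most $Cn(n\epsilon^{m_1/\beta})^d$. For $\beta>1$ and $m_1\ge2$ we have $d>\beta$, so at small sites the contrasts (4) retain polynomially more degrees of freedom.

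**Remark 3 (The role of the behavior policies).** If the densities $q_h^k$ were known, one could average $\psi_\circ(u)\,r_h\mathbf 1\{a_h=a\}/q_h^k(u,x_h,a)$ over all trajectories. This is unbiased for the coefficients of $f_h(\cdot,a)$, and the resulting fit has pointwise variance at most $CJ/N$. Tuning $J$ then gives the pooled rate for all site sizes. The states in Theorem 3 have a known law, so the second term in (5) is caused by the unknown behavior policies alone.

### 4.1 Extension to a Parametric Homogeneous Effect

Suppose that $f_h(u,a)=\langle\phi_0(u),\theta^0_{h,a}\rangle$ with $\|\theta_{h,a}^0\|\le L$. Here $\phi_0$ is a fixed vector of bounded, orthonormal, mean-zero functions, on which the constants may now depend.

**Corollary 3.** In this model, Theorems 1–3 hold with $m_0/\alpha$ replaced by $0$, where Algorithm 1 uses $\psi_\circ=\phi_0$ and outputs $\widetilde f$. For equal site sizes, the minimax error for $\theta^0_{h,a}$ is, up to a factor $N^{o(1)}$,
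$$N^{-1/2}\vee(Nn^{\beta\vee1})^{-1/(2+m_1/\bar\beta)}.$$

The root-$N$ rate of Zhou et al. (2022) thus survives nonparametric heterogeneity when $n\ge N^{m_1/(2\beta)}$, and it fails when $n$ is polynomially smaller. For one site and $1<\beta<m_1/2$, the exponent is $(\beta+1)/(m_1+2)$. This is strictly smaller than $2\beta/(2\beta+m_1)$, the value suggested by the bounds of Robins et al. (2009) when the propensity has no smoothness.

## 5 Discussion

The value of a site grows like $n^{1+(\beta\vee1)}$ until its patients are dense enough to resolve its heterogeneous effect at the target accuracy. After that it grows linearly. The loss at small sites is statistical, since Theorem 3 allows access to every record.

Our bounds determine the exponents but leave the factor $\Upsilon$ open. We have assumed known smoothness and finitely many actions, and we have not tracked the dependence on $H$. The summary statistics of a very small site can reveal its records, so we make no privacy claim. Adaptation and formal privacy remain open.

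---

# Supplementary Material

## S1 Proof of Theorem 1

Fix $(h,a)$ and write $f=f_h(\cdot,a)$. Condition on the pairs $(x_h,a_h)$ of all trajectories. This fixes the selected patterns and their weights. By Lemma S1, except with probability $C\epsilon^2$, each group has at least $cJ\epsilon^{-2}$ contrasts. Since $\widehat f_h$ is bounded, we may assume that this holds.

Under the conditioning, the pairs $(U_{ji},Y_{ji})$ are independent, and each $U_{ji}$ has a density with values in $[b^2,b^{-2}]$.

*First step.* Let $M$ be the size of the first group and $\Sigma=\sum_jv_jv_j^\top$. Independence and $\omega_{j1}=1$ give, for every vector $\theta$,
$$
\mathbb E(v_j^\top\theta)^2\ge\operatorname{Var}\{\psi_\circ(U_{j1})^\top\theta\}\ge b^2\|\theta\|^2 .
$$
Also $\|v_j\|^2\le CJ$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). It applies to independent positive semidefinite matrices of order at most $J$ and norm at most $B$ whose means sum to at least $\mu I$. Their sum is at least $\mu I/2$, except with probability $Je^{-\mu/(8B)}$. Hence $\Sigma\succeq b^2MI/2$, except with probability $Je^{-c/\epsilon^2}\le C\epsilon$.

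Let $\psi_\circ^\top\theta_J$ be the $L_2$ projection of $f$. Then $\|\theta_J\|\le L$, and Taylor's theorem gives $\|f-\psi_\circ^\top\theta_J\|_\infty\le C\epsilon$. By Lemma S1,
$$Z_j=v_j^\top\theta_J+\delta_j+e_j,\qquad|\delta_j|\le C\epsilon,$$
where the $e_j$ are bounded, independent and centered given the covariates. When $\Sigma\succeq b^2MI/2$,
$$
\Big\|\Sigma^{-1}\sum_jv_j\delta_j\Big\|^2\le\frac{\sum_j\delta_j^2}{\lambda_{\min}(\Sigma)}\le C\epsilon^2,\qquad
\mathbb E\Big[\Big\|\Sigma^{-1}\sum_jv_je_j\Big\|^2\,\Big|\,U\Big]\le C\operatorname{tr}\Sigma^{-1}\le C\epsilon^2 .
$$
Projection onto the ball cannot increase the error, and it bounds the error on the exceptional event. Therefore $\mathbb E\|\widetilde f-f\|_{L_2}\le C\epsilon$.

*Second step.* Condition also on the first group. For $i\ge2$, the variable $U_{ji}$ is independent of $U_{j1}$ and has a bounded density. Given $U_{j1}$, the response in step 2 therefore has mean within $C(\epsilon+\|\widetilde f-f\|_{L_2})$ of $f(U_{j1})$. Its variance is bounded because $\|\widetilde f\|_{L_2}\le L$. Apply Lemma S2 and take expectations. ∎

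## S2 Proof of Theorem 2

If $n_k<4H$, then $\epsilon_k\ge c$ and the bound is trivial. Otherwise let
$$E_h=\sup_{u,x,a}\mathbb E|\widehat Q_h-Q_h^{k,*}|(u,x,a),\qquad E_{H+1}=0.$$

Fix $(u,a)$ and condition on all data outside fold $h$ of site $k$. This fixes $\widehat f_h$ and $\widehat V_{h+1}$. The function
$$
F(x)=g_h^k(x,a)+\int\widehat V_{h+1}(u,x')\,p_h^k(x'\mid x,a)\,dx'
$$
satisfies $\|F\|_{C^\beta}\le C$ and $|F|\le L+H$. Given $x_h=x$ and $a_h=a$, the response in Algorithm 2 has mean within $b^{-2}\|\widehat f_h(\cdot,a)-f_h(\cdot,a)\|_{L_1}$ of $F(x)$.

Lemma S2 and Theorem 1 give $\mathbb E|\widehat G_h(u,x,a)-F(x)|\le C(\epsilon_*+\epsilon_k)$. The Bellman equation then yields
$$E_h\le C(\epsilon_*+\epsilon_k)+|\mathcal A|E_{h+1}.$$
Thus $E_h\le C(\epsilon_*+\epsilon_k)$ for all $h$.

The suboptimality is the sum over $h$ of the expected gap $V_h^{k,*}-Q_h^{k,*}$ along the trajectory of $\widehat\pi^k$. The gap of a greedy action is at most $2\sum_a|\widehat Q_h-Q_h^{k,*}|$. For $h\ge2$, the state $x_h$ has density at most $L$ under any policy. Taking expectations gives
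$$\mathbb E\operatorname{SubOpt}^k\le2L|\mathcal A|\sum_hE_h.\qquad∎$$

## S3 Proof of Theorem 3

Write $m=m_1$ and $d_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The squared Hellinger distance is subadditive over products and cannot increase under a common randomization. Total variation distance is at most $d_{\rm H}$.

**Step 1: the hypotheses.** Initial states and all transitions are uniform. After step 1, actions are uniform and rewards vanish.

Fix a smooth $\varphi_0$ supported in $[-1/2,1/2]^{m_0}$ with $\varphi_0(0)=1$ and $\int\varphi_0=0$. Let $u_*$ be the center of $[0,1]^{m_0}$. For $0<\theta\le\epsilon_*$, put $\varphi(u)=c\,\varphi_0((u-u_*)/\theta^{1/\alpha})$. For small $c$,
$$|\varphi|\le1,\qquad\|\theta\varphi\|_{C^\alpha}\le1/4,\qquad\textstyle\int\varphi^2\le\theta^{m_0/\alpha}.$$

Under hypothesis $\iota\in\{0,1\}$, the first-step reward of action $1$ at site $k$ is Bernoulli with mean
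$$\tfrac12\{1+\iota\theta\varphi(u)+G^k(x)\}.$$
All other actions pay $\frac12+\frac14\theta\varphi(u_*)$. The function $G^k$ and the first-step behavior policy are drawn from a prior that depends on $\iota$, independently across sites. Let $P_\iota^k$ be the resulting law of the data at site $k$.

**Step 2: the priors.** Fix an integer $D\ge2$. Let $\bar\ell=1$ if $\beta\le1$, and $\bar\ell=\log(eN)$ otherwise. Put $\Lambda=(D\bar\ell)^{C_1D}$, where $C_1$ is at least the constants in Lemmas S3 and S4. Let $R=1$ if all $n_k\le D$, and otherwise let $R=(C_2N)^{1/D}$ for a large constant $C_2$. For a site of size $n=n_k$, set
$$
\Delta=1/\lceil(Rn)^{1/m}\rceil,\qquad\eta=(\Lambda\epsilon_*/\Delta^\beta)^{1/\bar\beta}.
$$

If $\eta>1$, take $G^k=0$ and a uniform behavior policy. Then
$$d_{\rm H}^2(P_0^k,P_1^k)\le Cn\theta^{2+m_0/\alpha}. \tag{S1}$$

Now suppose that $\eta\le1$. Regard $[0,1)^m$ as a torus. Consider the $2^m$ grids of side $\Delta$ with shifts in $\{0,\Delta/2\}^m$. The *core* of a cell is the image of $[1/4,3/4)^m$. The cores of all cells of all grids partition the torus.

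Apply Lemma S4 with $\vartheta=\theta/\Delta^\beta$. Its hypothesis holds because $\vartheta\le\eta^{\bar\beta}/\Lambda$ and $\ell\le\bar\ell$. For $\beta>1$, the latter follows from $\eta\ge\epsilon_*\ge N^{-1/2}$.

For each cell $Q$ of each grid, independently draw $(\lambda_Q,\gamma_Q)\sim\mu_\iota$ and transport it to $Q$. Set
$$
G^k(x)=\Delta^\beta\sum_{Q\ni x}\gamma_Q(x),\qquad\pi_1^k(1\mid u,x)=\prod_{Q\ni x}\lambda_Q(u,x).
$$
The other actions share the remaining probability equally.

Within one grid, the functions $\gamma_Q$ have disjoint supports in the interiors of the cells. Hence $\|G^k\|_{C^\beta}\le Cc_0$, where $c_0$ is the constant in the definition of $\Theta$ in Section S5. Also $|\pi_1^k(1\mid u,x)-1/|\mathcal A||\le Cc_0$. We fix $c_0$ so small that $\|G^k\|_{C^\beta}\le1/4$ and every action has probability at least $b$. Every model drawn then satisfies Assumptions 1 and 2.

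**Step 3: the distance at one site.** We claim that when $\eta\le1$,
$$
d_{\rm H}^2(P_0^k,P_1^k)\le C^D\Lambda\,n\theta^{2+m_0/\alpha}\eta^m+CnR^{-D}\mathbf 1\{n>D\}. \tag{S2}
$$

Pass from hypothesis $0$ to hypothesis $1$ one grid at a time. Switching a grid changes its prior from $\mu_0$ to $\mu_1$ and turns on the signal $\theta\varphi(u)$ on its cores. The intermediate laws need not belong to the model class. By the triangle inequality, it suffices to bound one switch.

Reveal all initial states and the parameters of the other grids. These have the same law before and after the switch. Represent $\mathbf 1\{a_1=1\}$ as a product $BB'$ of independent Bernoulli variables. The mean of $B$ is the factor $\lambda_Q$ from the switched grid, and the mean of $B'$ is the product of the other factors. Reveal $B$, and reveal the potential reward of action $1$ whenever $B=1$. The actual data are a common randomization of these observations.

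Given the states and the other grids, the cells of the switched grid are independent. In the coordinates of one cell, a trajectory at $w=(u,x)$ has three possible outcomes, with probabilities
$$
1-\lambda(w),\qquad\tfrac12\lambda(w)\big[1\pm\{z+\Delta^\beta(\gamma(x)+\iota\vartheta\tau(w))\}\big].
$$
Here $\iota$ is now the state of the switched grid, $\tau$ is as in Section S5, and $z\in[-1/2,1/2]$ is known. All three probabilities are at least $c$.

Consider a cell containing $r\le D$ trajectories. The probability of an outcome vector is a combination, with coefficients bounded by one, of at most $2^r$ moments
$$
\int\prod_{j\in S}\lambda(w_j)\prod_{i\in T}\Delta^\beta\{\gamma(x_i)+\iota\vartheta\tau(w_i)\}\,d\mu_\iota,\qquad T\subseteq S\subseteq[r].
$$
By (S4), the moment for $\iota=0$ is the moment for $\iota=1$ with $\tau(w_i)$ replaced by $\tau(w_i)\kappa_i^S$. All factors are bounded by one, so the two moments differ by at most $\theta\sum_{i\in S}|\varphi(u_i)|(1-\kappa_i^S)$.

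Every outcome vector has probability at least $c^D$. The conditional squared Hellinger distance of the cell is therefore at most
$$
C^D\theta^2\sum_{S\subseteq[r]}\sum_{i\in S}\varphi(u_i)^2(1-\kappa_i^S).
$$
Given which trajectories lie in the cell, their coordinates $u_i,x_i$ are independent and uniform. By Lemma S3(ii), the last display has expectation at most $C^D\Lambda\theta^{2+m_0/\alpha}\eta^m$. At most $n$ cells are occupied, which gives the first term of (S2).

A cell with more than $D$ trajectories contributes at most $2$. The expected number of such cells is at most
$$\binom n{D+1}\Delta^{mD}\le nR^{-D}\mathbf 1\{n>D\}.$$
This proves (S2).

**Step 4: summing over sites.** Since $\Delta^{-m}\le2^mRn$, we have $\eta^m\le(\Lambda R)^C(n\epsilon_*^{m/\beta})^{\beta\vee1}$. Combine (S1), (S2) and (3), with $C_2$ large. This gives
$$
\sum_kd_{\rm H}^2(P_0^k,P_1^k)\le(\Lambda R)^C\theta^{2+m_0/\alpha}N_{\rm eff}(\epsilon_*)+\tfrac18\le(\Lambda R)^C(\theta/\epsilon_*)^2+\tfrac18 .
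$$
Take $\theta=\epsilon_*(\Lambda R)^{-C_3}$ with $C_3$ large. The two laws of the full data are then within total variation $1/2$, so the two error probabilities of any test sum to at least $1/2$. The two values of $f_1(u_*,1)$ differ by $c\theta$. Hence $\mathcal R_f\ge c\theta$.

For $D=\max\{2,\lceil\sqrt{\log N/\log\log N}\rceil\}$, we have $\log(\Lambda R)\le C\sqrt{\log N\log\log N}$. If instead $D\ge\max_kn_k$, then $R=1$. These choices give the stated values of $\Upsilon$.

**Step 5: policies.** Suppose first that $\epsilon_*\ge\epsilon_k$. Then $n_k\epsilon_*^{m/\beta}\ge1$, so site $k$ has $\eta>1$ and $G^k=0$. At a state $(u_*,x)$, action $1$ is worse than the others by $\theta\varphi(u_*)/4$ under hypothesis $0$. It is better by the same amount under hypothesis $1$. The testing bound gives $\mathcal R_k\ge c\theta$.

It remains to show that $\mathcal R_k\ge c\epsilon_k$ always holds. This also covers the case $\epsilon_*<\epsilon_k$.

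Take $f=0$, uniform behavior policies and first-step rewards that are Bernoulli with mean $1/2$. At site $k$ only, add to or subtract from the mean of action $1$ a smooth bump in $x$ of height $c\epsilon_k$ and width $\epsilon_k^{1/\beta}$. The squared Hellinger distance between the two models is at most $Cc^2n_k\epsilon_k^{2+m/\beta}\le1/4$ for small $c$. At the center of the bump, the two models have disjoint sets of optimal actions, with a gap of order $\epsilon_k$. The same testing bound applies. ∎

## S4 Proofs of Corollaries 1–3

For equal sizes, the left side of (3) is the minimum of
$$N\epsilon^{2+m_0/\alpha}\quad\text{and}\quad Nn^{\beta\vee1}\epsilon^{2+m_0/\alpha+m_1/\bar\beta}.$$
Thus $\epsilon_*$ is the larger of the two roots. Theorems 1 and 3 give Corollary 1.

In Corollary 2, $N_{\rm eff}(\epsilon)\asymp n_1+K\epsilon^{m_1/\bar\beta}$ for $\epsilon_1\le\epsilon\le1$. Solving (3) in this range shows that $\epsilon_*\vee\epsilon_1$ has the stated order. Theorems 2 and 3 complete the proof.

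For Corollary 3, the first step of Section S1 applies with fixed $J$. It bounds the coefficient error, and hence the pointwise error, by $C\epsilon_*$. Section S2 is unchanged. In Section S3, take $\varphi$ to be a small fixed multiple of the first coordinate of $\phi_0$, and take $u_*$ to be a point where it is positive. Then $\int\varphi^2\le1$ replaces $\int\varphi^2\le\theta^{m_0/\alpha}$ throughout. ∎

## S5 Technical Lemmas

**Lemma S1 (Bias and number of contrasts).** Every contrast from site $k$ satisfies $|\sum_i\omega_{ji}g_h^k(X_{ji},a)|\le C\epsilon$. Except with probability $C\epsilon^2$, each group has at least $c\epsilon^{-2-m_0/\alpha}$ contrasts.

*Proof.* On a rescaled cell, $g_h^k(\cdot,a)$ is a polynomial of degree less than $\beta$ plus a remainder $\varrho$ with
$$\|\varrho\|_\infty\le C\Delta^\beta,\qquad|\varrho(x)-\varrho(x')|\le C\Delta^\beta\|x-x'\|^{\bar\beta}.$$
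The contrast (4) annihilates the polynomial, and $|P_l(X_1)-P_l(X_2)|\le C\eta$. The bias is therefore at most $C\Delta^\beta\eta^{\bar\beta}\le C\epsilon$. If $n<d+2$, then $\Delta\ge c$, and the plain difference has bias at most $C\eta^{\bar\beta}\le C\epsilon$.

Let $t\in\{2,d+2\}$ be the size of a pattern. A trajectory falls in a given cell with action $a$ with probability at most $\Delta^{m_1}/b\le1/(2n)$. Consider the event that $t$ specified trajectories form a pattern and no other falls in the cell with action $a$. Its probability is at least $c\eta^{m_1}n^{-t}$. These events are disjoint for the $\binom nt$ index sets. So each cell is usable with probability at least
$$c\eta^{m_1}\ge c\min\{1,n_k\epsilon^{m_1/\beta}\}^{\beta\vee1}.$$
Each group has at least $n$ cells at this site. The total number $M$ of contrasts in a group thus satisfies $\mathbb EM\ge cN_{\rm eff}(\epsilon)=c\epsilon^{-2-m_0/\alpha}$.

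Let $M^{(i)}$ be the count with trajectory $i$ deleted and the cells unchanged. Then $M-M^{(i)}\in\{0,1\}$, and this difference vanishes unless $i$ belongs to a selected pattern. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\operatorname{Var}M\le\sum_i\mathbb E(M-M^{(i)})^2\le(d+2)\mathbb EM.$$
Chebyshev's inequality completes the proof. ∎

**Lemma S2 (Binwise regression).** Consider $M\ge c\epsilon^{-2-m/s}$ independent observations $(W_j,Y_j)$, with $0<\epsilon\le1$, each of which may or may not be retained. Suppose that:

- on the event of retention, $W_j$ has a sub-density on $[0,1]^m$ between $c$ and $C$;
- given $W_j$ and retention, $Y_j$ has variance at most $C$ and mean within $\delta$ of $F(W_j)$;
- $\|F\|_{C^s}\le C$ and $|F|\le L+H$.

Then binwise regression at $(s,\epsilon)$ on the retained observations satisfies $\mathbb E|\widehat F(w)-F(w)|\le C(\delta+\epsilon)$ for every $w$.

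*Proof.* Let $\sigma\asymp\epsilon^{1/s}$ be the side of the cube containing $w$, and let $\bar M=M\sigma^m\ge c\epsilon^{-2}$. The Gram matrix of the rescaled monomials on this cube has fixed order and mean at least $c\bar MI$. Its entries have means and variances of size at most $C\bar M$.

By Chebyshev's inequality, except with probability $C/\bar M$, this matrix is at least $c\bar MI/2$ and the cube holds at most $C\bar M$ retained observations. The unclipped fit at $w$ is then a weighted sum of responses. Its weights are at most $C/\bar M$ in absolute value and reproduce polynomials of degree less than $s$. Its conditional bias is at most $C(\delta+\sigma^s)$, and its conditional variance is at most $C/\bar M$. Clipping controls the exceptional event. ∎

For the last two lemmas, write $m=m_1$ and fix an integer $D\ge2$ and $\eta\in(0,1]$. Put $\ell=1$ if $\beta\le1$, and $\ell=\log(e/\eta)$ otherwise. Fix a smooth function $\zeta$ with compact support in $(0,1)^m$ that equals one on $[1/4,3/4]^m$. For a signed measure, $\|\cdot\|$ denotes the total variation norm.

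**Lemma S3 (Interpolation kernels with separated variables).** For each $t\in[D]$ there is a function $I_t(x;x_1,\dots,x_t)$ of points in $[0,1]^m$, symmetric in $x_2,\dots,x_t$, with the following properties.

(i) It vanishes when $x\in\{x_2,\dots,x_t\}$, and $\kappa(x_1;x_2,\dots,x_t):=I_t(x_1;x_1,\dots,x_t)$ lies in $[0,1]$.

(ii) For every $x_1$ and independent uniform $x_2,\dots,x_t$, we have $\mathbb E(1-\kappa)\le(D\ell)^{CD}\eta^m$.

(iii) There is a representation
$$
\zeta(x)I_t(x;x_1,\dots,x_t)=\int\gamma_\xi(x)\prod_{l=1}^te_{l,\xi}(x_l)\,\sigma_t(d\xi),\qquad\|\sigma_t\|\le(D\ell)^{CD}\eta^{-\bar\beta},
$$
where $|e_{l,\xi}|\le1$, $\|\gamma_\xi\|_{C^\beta}\le1$, and $\gamma_\xi$ is smooth and supported in the support of $\zeta$.

*Proof.* Take $I_1=1$. For $t\ge2$, let $Z_2,\dots,Z_t$ be independent standard Gaussian vectors in $\mathbb R^m$.

*Case $\beta\le1$.* Take
$$I_t=\prod_{j=2}^t\big(1-e^{-\|x-x_j\|^2/\eta^2}\big).$$
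Property (i) is clear. Property (ii) follows from $1-\kappa\le\sum_{j\ge2}e^{-\|x_1-x_j\|^2/\eta^2}$.

Each exponential equals $\mathbb E\cos(\sqrt2\langle Z_j,x-x_j\rangle/\eta)$. The addition formula expands $I_t$ into the expectation of $3^{t-1}$ products with separated variables. In each product, the factor depending on $x$ is bounded by one and has Lipschitz constant at most $\sqrt2\sum_j\|Z_j\|/\eta$. After multiplication by $\zeta$, its $C^\beta$ norm is at most $C(1+\sum_j\|Z_j\|/\eta)^\beta$. This has mean at most $CD\eta^{-\beta}$. Normalizing these factors proves (iii).

*Case $\beta>1$.* Let $\Omega=\{y\in(0,\infty)^{t-1}:\prod_{j=2}^t(1\vee\sqrt{y_j})\le1/\eta\}$, and take
$$
I_t=\int_\Omega\prod_{j=2}^t\langle x-x_j,x_1-x_j\rangle\,e^{-y_j\|x_1-x_j\|^2}\,dy .
$$
This vanishes at $x=x_j$ for $j\ge2$. If $x_1$ differs from the other points, then $\kappa=\mathbb P(y\in\Omega)$ for independent exponential variables $y_j$ with rates $\|x_1-x_j\|^2$. Otherwise $\kappa=0$. This proves (i).

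Put $\delta=1/(2\ell)$, so that $\eta^{-\delta}\le2$. For uniform $x_j$,
$$\mathbb P(\sqrt{y_j}>v)=\mathbb Ee^{-v^2\|x_1-x_j\|^2}\le Cv^{-m}.$$
Hence $\mathbb E(1\vee\sqrt{y_j})^{m-\delta}\le C/\delta$. Markov's inequality gives $\mathbb E(1-\kappa)\le\eta^{m-\delta}(C/\delta)^{t-1}$, which proves (ii).

For (iii), the $j$th factor of the integrand equals
$$
(2y_j)^{-1/2}\,\mathbb E\big[\langle x-x_j,Z_j\rangle\sin(\sqrt{2y_j}\langle Z_j,x_1-x_j\rangle)\big].
$$
The expression inside the expectation is a sum of four products with separated variables. The oscillating factors involve only $x_1$ and $x_j$, and they are bounded by one.

After expanding over $j$, the factor depending on $x$ is a product of some of the linear forms $\langle x,Z_j\rangle$. Multiply it by $\zeta$. Its $C^\beta$ norm, times the supremum norms of the other factors, is then at most $C^D\prod_j\|Z_j\|$. We obtain the representation with
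$$
\|\sigma_t\|\le C^D\int_\Omega\prod_jy_j^{-1/2}dy
\le C^D\eta^{-1-\delta}\Big\{\int_0^\infty\frac{dy}{\sqrt y\,(1\vee\sqrt y)^{1+\delta}}\Big\}^{t-1}.
$$
The last integral equals $2+2/\delta$, which proves (iii). ∎

We now consider pairs $(\lambda,\gamma)$. Here $\lambda$ is a bounded measurable function of $w=(u,x)$, and $\gamma$ is a smooth function of $x$ supported in the support of $\zeta$. Put $p_0=|\mathcal A|^{-1/2^m}$, fix a constant $0<c_0<\min(p_0,1-p_0)$, and let
$$\Theta=\{(\lambda,\gamma):\|\lambda-p_0\|_\infty\le c_0,\ \|\gamma\|_{C^\beta}\le c_0\}.$$
For a measurable $\varphi$ with $|\varphi|\le1$, let $\tau(w)=\varphi(u)\mathbf 1\{x\in[1/4,3/4)^m\}$. For points indexed by a set $S$, write $\kappa_i^S=\kappa(x_i;(x_j)_{j\in S\setminus\{i\}})$.

**Lemma S4 (Priors that imitate a homogeneous effect).** If $0\le\vartheta\le(D\ell)^{-CD}\eta^{\bar\beta}$, there are probability measures $\mu_0,\mu_1$ on $\Theta$ with the following property. For all $T\subseteq S$ with $|S|\le D$ and all points $(w_j)_{j\in S}$,
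$$
\int\prod_{j\in S}\lambda(w_j)\prod_{i\in T}\gamma(x_i)\,d\mu_0
=\int\prod_{j\in S}\lambda(w_j)\prod_{i\in T}\{\gamma(x_i)+\vartheta\tau(w_i)\kappa_i^S\}\,d\mu_1. \tag{S4}
$$

*Proof.* All measures below are images of measures on countable unions of Euclidean spaces under jointly measurable parametrizations.

*A multiplicative transform.* Define
$$(\lambda,\gamma)\circ(\lambda',\gamma')=(\lambda\lambda',\gamma+\gamma'),$$
and use $\circ$ also for the induced convolution of measures. Fix points $w_1,\dots,w_r$ with $0\le r\le D$. Let $s_1,\dots,s_r$ be commuting symbols with $s_j^2=0$, and put
$$
\Psi(\lambda,\gamma)=\prod_{j=1}^r\lambda(w_j)\{1+s_j\gamma(x_j)\},\qquad\widehat\nu=\int\Psi\,d\nu .
$$
The map $\Psi$ is multiplicative, so $\widehat{\nu\circ\nu'}=\widehat\nu\,\widehat{\nu'}$. Write $\tau_i=\tau(w_i)$ and $\kappa_i=\kappa_i^{[r]}$. None of the measures constructed below depends on $r$ or on the points.

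*A signed measure with linear transform.* For $t\in[D]$, Lagrange interpolation gives a signed measure $\mathsf d_t$ on $\{0,1/D,\dots,1\}$ with $\|\mathsf d_t\|\le D^{CD}$ and
$$\int v^j\,\mathsf d_t(dv)=\mathbf 1\{j=t\},\qquad 0\le j\le D.$$

In Lemma S3(iii), put $\widetilde e_1(w)=\tau(w)e_{1,\xi}(x)$, and $\widetilde e_l(w)=e_{l,\xi}(x)$ for $l\ge2$. For signs $\varepsilon\in\{\pm1\}^t$, give the pair
$$
\Big(\frac vt\sum_{l=1}^t\varepsilon_l\widetilde e_l,\ \ v'\gamma_\xi\Big)
\quad\text{the weight}\quad
\frac{t^t}{(t-1)!}\,\frac{\varepsilon_1\cdots\varepsilon_t}{2^t}\,\mathsf d_t(dv)\,\mathsf d_1(dv')\,\sigma_t(d\xi).
$$
Let $\nu$ be the sum of these measures over $\varepsilon$ and $t\in[D]$. It is carried by pairs with $|\lambda|\le1$ and $\|\gamma\|_{C^\beta}\le1$, and $\|\nu\|\le(D\ell)^{CD}\eta^{-\bar\beta}$.

We compute $\widehat\nu$. Integration in $v$ removes every term except $t=r$. Integration in $v'$ replaces $\prod_j\{1+s_jv'\gamma_\xi(x_j)\}$ by $\sum_is_i\gamma_\xi(x_i)$. The sum over signs leaves $\sum_\varsigma\prod_l\widetilde e_l(w_{\varsigma(l)})$, where $\varsigma$ ranges over the permutations of $[r]$. For $r\ge1$, integration in $\xi$ now gives
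$$
\widehat\nu=\frac1{(r-1)!}\sum_is_i\sum_\varsigma\tau_{\varsigma(1)}\,\zeta(x_i)\,I_r(x_i;x_{\varsigma(1)},\dots,x_{\varsigma(r)})=\sum_is_i\tau_i\kappa_i .
$$
Indeed, by Lemma S3(i) only permutations with $\varsigma(1)=i$ contribute, and $\tau\zeta=\tau$. For $r=0$ we have $\widehat\nu=0$.

*Exponentiation.* Let $\rho=\sum_{j=1}^D\vartheta^j\nu^{\circ j}/j!$. Since $s_i^2=0$ and $r\le D$,
$$
1+\widehat\rho=\exp(\vartheta\widehat\nu)=\prod_{i=1}^r(1+\vartheta s_i\tau_i\kappa_i).
$$
The measure $\rho$ is carried by pairs with $|\lambda|\le1$ and $\|\gamma\|_{C^\beta}\le D$. Also $\|\rho\|\le2\vartheta\|\nu\|$ when $\vartheta\|\nu\|\le1$.

*Returning to $\Theta$.* If $\mu$ is a measure on $\Theta$, then $\mu\circ\rho$ is carried by pairs with $|\lambda|\le1$ and $\|\gamma\|_{C^\beta}\le D+1$. For such pairs,
$$A_v(\lambda,\gamma):=(p_0+v(\lambda-p_0),\,v\gamma)\in\Theta\qquad\text{when }0\le v\le c_0/(D+1).$$
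The expression $\Psi(A_v(\lambda,\gamma))$ is a polynomial in $v$ of degree at most $2D$. Extrapolate it to $v=1$ from $2D+1$ equally spaced nodes $v_i$ in this interval. This gives fixed numbers $\varpi_i$ with
$$\Psi(\lambda,\gamma)=\sum_i\varpi_i\Psi(A_{v_i}(\lambda,\gamma)),\qquad\sum_i|\varpi_i|\le D^{CD}.$$

Writing $\#$ for the image measure, define two operators on measures on $\Theta$:
$$
\mathcal T\mu=\sum_i\varpi_i\,(A_{v_i})_\#(\mu\circ\rho),\qquad
\overline{\mathcal T}\mu=\sum_i|\varpi_i|\,(A_{v_i})_\#(\mu\circ|\rho|).
$$
Then $\widehat{\mathcal T\mu}=\widehat\mu\,\widehat\rho$, and $|\mathcal T\mu|\le\overline{\mathcal T}\mu$ for $\mu\ge0$. If the constant in the hypothesis on $\vartheta$ is large enough, $\overline{\mathcal T}$ has norm at most $1/2$.

*Positivity.* Let $\mu_1$ be the finite positive measure $\sum_{j\ge0}\overline{\mathcal T}^{\,j}\delta_{(p_0,0)}$, normalized to have mass one. It satisfies $\overline{\mathcal T}\mu_1\le\mu_1$. Therefore $\mu_0:=\mu_1+\mathcal T\mu_1$ is nonnegative, and
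$$
\widehat\mu_0=\widehat\mu_1(1+\widehat\rho)=\int\prod_{j=1}^r\lambda(w_j)\big[1+s_j\{\gamma(x_j)+\vartheta\tau_j\kappa_j\}\big]\,d\mu_1 .
$$
Taking $r=0$ shows that $\mu_0$ has mass one. Comparing the coefficients of $\prod_{i\in T}s_i$ gives (S4). ∎
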